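\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\allowdisplaybreaks

\title{From Bowley to Pareto:\\ Multi-Round Reinsurance Games in Peer-to-Peer Insurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinsurer who quotes once to a peer-to-peer (P2P) insurance pool typically induces an inefficient (Bowley) contract. The efficient (Pareto) design presupposes cooperation and leaves the premium open. We connect the two by letting the reinsurer quote $K$ times before losses occur. After each quote, the plan manager may raise or lower the cover at the quoted rates. Preferences are cash additive but otherwise arbitrary, and quotes range over any convex family of premium principles. Fix any treaty that the manager would choose at some one-shot quote, and suppose that its admissible premiums differ by at most $\Delta$. We prove that every Markov equilibrium, with the customary tie-breaking in the last round, comes within $\Delta/K$ of the total welfare of that treaty. A refined bound is logarithmic in $\Delta$ and is optimal up to a constant factor when $\Delta$ is large. Under compactness and continuity, there is an equilibrium in which both sides weakly gain from each further round. Its limit is Pareto optimal exactly when some quote induces a Pareto-optimal treaty. We solve the unconstrained mean-variance pool in closed form. There, with a risk-neutral reinsurer, cessions double in the limit and every loading becomes $2/\pi$ times its Bowley value. In a homogeneous pool of this kind whose $n$ members respond individually, the number of rounds needed for near-efficiency is proportional to $n$.
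\end{abstract}

\noindent\textbf{Keywords:} Peer-to-peer risk sharing, Optimal reinsurance, Bowley solution, Pareto optimality, Negotiation.

\noindent\textbf{JEL Classification:} C72, C78, D42, G22

\section{Introduction}

A peer-to-peer (P2P) insurance pool shares losses among its members and cedes part of them to a reinsurer \citep{DR21,FLT23}. \citet{BNNN26} treat this reinsurer as a strategic player and compare two ways of reaching a contract. In their Pareto design, she cooperates with the plan manager. Risk is then allocated efficiently, but many premiums are consistent with efficiency. In their Bowley design, she sets the safety loadings and the manager chooses the cessions. The premium is now determined, but the contract is never efficient. Those authors regard the Bowley design as the more realistic one and call for market structures between the two.

Behind that call lies a basic question. Must pricing power cost welfare, and if not, which efficient contract does it lead to? We answer by dropping a single feature of the Bowley design, namely that the reinsurer quotes only once. She keeps all of the pricing power, the manager still only chooses the cover, and no fixed fee or new contractual instrument is added.

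\subsection{Contributions}

In the \emph{repeated Bowley design}, the reinsurer quotes a premium principle in each of $K$ rounds and the manager responds by amending the treaty. The pool pays the difference between the premiums of the new and the old treaty, both computed at the current quote. Both parties are fully informed and forward looking, and neither can commit to future moves. Throughout, preferences are cash additive and the admissible quotes form a convex set. We obtain four results.

First, we bound the welfare loss (Theorem~\ref{thm:main}). Call a treaty \emph{supported} if the manager would choose it at some one-shot quote. Let $B$ be the pool's gain at that quote, and let $\Delta$ be the largest amount by which another quote raises the premium of the treaty. In every Markov equilibrium with the usual tie-breaking in the last round, total welfare falls short of that of the supported treaty by at most
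\[
\frac1K\min\Big\{\Delta,\ 2B\log\Big(1+\frac{\Delta}{B}\Big)\Big\}.
\]
Nothing else about the market enters. The number of members, the dependence among losses and the class of treaties are arbitrary, and the risk measures need not be convex or smooth. For $\Delta\ge2B$, the estimate in Theorem~\ref{thm:main} is optimal up to a constant factor (Proposition~\ref{prop:sharp}).

Second, the negotiation selects a division of the gains (Theorem~\ref{thm:limit}). Under compactness and continuity, there is an equilibrium in which each party resolves ties in favor of the other. Its payoffs are unique, and both are nondecreasing in $K$. Their sum converges to the largest welfare gain of a supported treaty. For bounded losses, convex risk measures, free mutualization and linear pricing, every treaty is supported, so the limit is Pareto optimal (Corollary~\ref{cor:convex}).

Third, we solve the game for the mean-variance pool of \citet{BNNN26}, with cessions and loadings unconstrained as in their optimization problems (Theorem~\ref{thm:MV}). The loss is of exact order $1/K$. The contract converges to their Pareto allocation, with an explicit loading for each member.

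Fourth, we isolate what the plan manager contributes (Proposition~\ref{prop:manager}). Take a homogeneous mean-variance pool and a risk-neutral reinsurer. With a manager, less than a fraction $1/(\pi K)$ of the gain from reinsurance is lost. If the $n$ members answer the quotes individually, about $n/(4(n+K))$ of it is lost.

\subsection{Related Literature}

Bowley reinsurance was introduced by \citet{CG85} and extended to distortion risk measures by \citet{CYZ19}. Whether it is efficient depends on preferences. \citet{BG23} obtain efficiency for convex, comonotonic-additive risk measures, where the buyer is left with no gain. This mechanism is the case $B=0$ of our bound. \citet{JLY25} and \citet{BNNN26} prove inefficiency under mean-variance criteria, and \citet{HK26} study how finely a leading reinsurer should differentiate her rates. In these papers, the price of a given exposure is set once. On the cooperative side, premiums are selected through the core or through Nash bargaining \citep{AB18,BL26,Meng26}, whereas here they result from noncooperative play.

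The idea that repeated price quotes can remove a monopoly distortion comes from operations management, which contains the work closest to ours. \citet{EKT08} solve the game for one product with linear demand and constant unit cost, and show that both firms benefit from more rounds; see also \citet{AAB08}. The scalar, risk-neutral case of our recursion in Section~\ref{sec:MV} is essentially their solution, and we claim no novelty for it or for the constants that follow from it. \citet{MS13} allow nonlinear demand for one product. They give conditions for a well-behaved equilibrium, verify them for certain demand distributions, and obtain convergence to the supply chain optimum. Our theorem covers any number of products and requires no regularity of the continuation values. This matters because those values can be nonconcave and discontinuous even when the primitives are concave. We allow cover to be returned, and we treat two cases with irrevocable purchases in Section~\ref{sec:irrev}.

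Our proof uses a sequence of quotes that moves gradually toward a supporting quote. It is reminiscent of the descending prices of a durable-goods monopolist with finitely many buyers \citep{BSS89,BSV14}, and the example in Proposition~\ref{prop:sharp} is of that type. Efficiency through other protocols is studied by \citet{Yildiz03}, for alternating price offers, and by \citet{GM04}, for retrading in market games.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:design} contains the general results. Section~\ref{sec:MV} treats mean-variance pools, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Model Formulations}\label{sec:model}

\subsection{Basic setting and risk sharing}

The pool has $n\ge1$ members with losses $X_1,\dots,X_n$. A \emph{treaty} is a vector $I=(I_1,\dots,I_n)$ of random indemnities paid by the reinsurer. The set $\cI$ of available treaties is arbitrary, except that it contains the null treaty $0$.

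Given $I$, the plan manager distributes the retained losses by choosing $(Y_1,\dots,Y_n)$ from a set $\mathcal Y(I)$ of \emph{mutualizations}, each of which satisfies $\sum_iY_i=\sum_i(X_i-I_i)$. Further rules can be built into $\mathcal Y(I)$, such as linearity or actuarial fairness, $\E Y_i=\E(X_i-I_i)$.

\subsection{Agents' preferences}

Member $i$ has a disutility $\rho_i$, and the reinsurer has a disutility $\rho_R$ with $\rho_R(0)=0$. Each is \emph{cash additive}, that is, $\rho(Y+c)=\rho(Y)+c$ for constants $c$. Examples are mean-variance criteria, certainty equivalents of exponential utility, Value-at-Risk, and all distortion or convex monetary risk measures. The manager minimizes the sum of the members' disutilities. Put
\[
U(I):=\inf_{Y\in\mathcal Y(I)}\sum_{i=1}^n\rho_i(Y_i),\qquad W(I):=U(0)-U(I),\qquad C(I):=\rho_R\Big(\sum_{i=1}^nI_i\Big),\qquad G:=W-C,
\]
and assume that these quantities are finite. At a total premium $\Pi$, the pool gains $W(I)-\Pi$ and the reinsurer gains $\Pi-C(I)$. Gains are thus measured against the pool without reinsurance. A treaty is \emph{Pareto optimal} if it maximizes the total gain $G$ over $\cI$. By cash additivity, this is the usual notion when the premium can be chosen and apportioned among the members freely.

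\subsection{Quotes and supported treaties}

A \emph{quote} is a function $H:\cI\to\mathbb R$ with $H(0)=0$. We assume that the set $\cH$ of admissible quotes is nonempty and \emph{convex}. This is a condition on the set, and an individual quote may have any shape. It holds for the expected value principle $H(I)=\sum_i(1+\eta_i)\E I_i$ with $\bm\eta$ in a convex set, which covers both individual loadings and a single loading. It also holds for the variance and standard deviation principles with a loading in an interval, for the family of all distortion premiums, and for the family of all pricing measures.

\begin{definition}[Supported treaty]
A treaty $I_*$ is supported by $H_*\in\cH$ if it maximizes $W-H_*$ over $\cI$. For such a pair, we write
\begin{equation}\label{eq:BD}
B:=W(I_*)-H_*(I_*)\ge0,\qquad \Delta:=\sup_{H\in\cH}H(I_*)-H_*(I_*)\ge0.
\end{equation}
\end{definition}

The reinsurer could induce any supported treaty in a single round. Her difficulty is that she would have to leave the amount $B$ to the pool.

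\section{Repeated Bowley Design}\label{sec:design}

\subsection{Problem formulation}

The game starts from the null treaty and lasts $K\ge1$ rounds, all before the losses occur and without discounting. In a round that begins with treaty $I$, the reinsurer announces $H\in\cH$. The manager then picks $J\in\cA(I)$, and the pool pays $H(J)-H(I)$. The treaty $\hat I_K$ reached after the last round takes effect. The case $K=1$ is the Bowley game.

Here $\cA(I)\subseteq\cI$ is the set of permitted amendments. Amendments are \emph{unrestricted} if $\cA(I)=\cI$ for all $I$, and this is our main case. To accommodate irrevocable cover as well, we only require
\begin{equation}\label{eq:trans}
I\in\cA(I),\qquad \cA(J)\subseteq\cA(I)\quad\text{for all }J\in\cA(I).
\end{equation}

By cash additivity, past payments do not affect later incentives. We write $P_k(I)$ and $R_k(I)$ for the gains of the pool and the reinsurer, excluding past payments, when the current treaty is $I$ and $k$ rounds remain. In particular, $P_0=W$ and $R_0=-C$.

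\begin{definition}[Markov equilibrium]\label{def:eq}
A Markov equilibrium consists of quotes $h_k(I)\in\cH$ and replies $\beta_k(I,H)\in\cA(I)$, where $k=0,\dots,K-1$ is the number of rounds after the current one, such that for all $k$, $I$ and $H$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\beta_k(I,H)$ maximizes $P_k-H$ over $\cA(I)$;
\item $h_k(I)$ maximizes $R_k(\beta_k(I,H))+H(\beta_k(I,H))-H(I)$ over $H\in\cH$;
\item with $H=h_k(I)$ and $J=\beta_k(I,H)$,
\[
P_{k+1}(I)=P_k(J)-H(J)+H(I),\qquad R_{k+1}(I)=R_k(J)+H(J)-H(I);
\]
\item in the last round, the manager resolves ties in favor of the reinsurer.
\end{enumerate}
The equilibrium is canonical if, in every round, each party resolves ties in favor of the other. The equilibrium gains are $\omega_P^K:=P_K(0)$ and $\omega_R^K:=R_K(0)$.
\end{definition}

Conditions (i)--(iii) are backward induction, so a Markov equilibrium is subgame perfect. Condition (iv) is the standard leader-follower convention and is void when the last reply is unique. Payments cancel in the sum of the gains, so $\omega_P^K+\omega_R^K=G(\hat I_K)$.

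The following assumption gives existence. The welfare bound in Theorem~\ref{thm:main} does not use it.

\begin{assumption}\label{ass:compact}
The set $\cI$ is a compact metric space, $W$ and $C$ are continuous, and $\cH$ is a set of continuous functions that is compact in the supremum norm.
\end{assumption}

\begin{proposition}\label{prop:exist}
Let Assumption~\ref{ass:compact} hold and let amendments be unrestricted. For every $K$, a canonical equilibrium exists and its gains are uniquely determined. Moreover, $\omega_P^{K+1}\ge\omega_P^K\ge0$ and $\omega_R^{K+1}\ge\omega_R^K$ for all $K\ge1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\subsection{Welfare loss after $K$ rounds}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $I_*$ be supported by $H_*$, with $B$ and $\Delta<\infty$ as in \eqref{eq:BD}. Suppose that amendments are unrestricted or, more generally, that $I_*\in\cA(I)$ for all $I\in\cI$. Then, for every $K\ge1$ and every Markov equilibrium,
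\begin{equation}\label{eq:main}
G(I_*)-G(\hat I_K)\ \le\ \varepsilon_K:=\min\bigg\{\frac{\Delta}{K},\ 2B\Big[1-\Big(1+\frac{\Delta}{B}\Big)^{-1/K}\Big]\bigg\},
\end{equation}
where $\varepsilon_K:=0$ if $B=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof never computes the equilibrium. It considers a deviation in which the reinsurer moves in $K$ steps from her equilibrium opening quote to $H_*$. Each step benefits the pool, but she earns the size of the step on all the cover already sold. Revealed preference shows that these earnings offset the pool's benefit from the preceding step. The manager's foresight does not upset this comparison, because the pool's continuation value can only shrink as the rounds run out. With equal steps, only the last one is left uncompensated, and it is worth at most $\Delta/K$. An equilibrium that wasted more would make the deviation profitable.

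Since $1-e^{-x}\le x$, the second term in \eqref{eq:main} is at most $(2B/K)\log(1+\Delta/B)$, which is nondecreasing in $B$. If the supporting quote covers the reinsurer's cost, $H_*(I_*)\ge C(I_*)$, then $B\le G(I_*)$. For $G(I_*)>0$, we then obtain the relative guarantee
\[
\frac{G(\hat I_K)}{G(I_*)}\ge1-\frac2K\log\Big(1+\frac{\Delta}{G(I_*)}\Big).
\]
This form is useful for catastrophe covers, where the highest conceivable premium can be far larger than the gain from trade.

The next result shows that the dependence of $\varepsilon_K$ on both $K$ and $\Delta/B$ is correct under the hypotheses of the theorem. The example uses the expected value principle and a reinsurer whose disutility is not convex.

\begin{proposition}\label{prop:sharp}
For every $K\ge1$ and $\theta\ge2$, there is a market with unrestricted amendments that satisfies Assumption~\ref{ass:compact} and has a supported Pareto-optimal treaty $I_*$ with $\Delta=\theta B>0$, such that $G(I_*)-G(\hat I_K)\ge\varepsilon_K/20$ in the canonical equilibrium.
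\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Comparison with Bowley and Pareto optima}

Together with the monotonicity in Proposition~\ref{prop:exist}, the bound identifies the limit of the game.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass:compact} hold and let amendments be unrestricted. Then $G$ attains its maximum over the supported treaties at some $I_*$, and the canonical equilibria have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The gains $\omega_P^K$ and $\omega_R^K$ are nondecreasing and converge to limits with $\omega_P^\infty+\omega_R^\infty=G(I_*)$. Each is within $\varepsilon_K$ of its limit.
\item If $I_*$ is unique, then $\hat I_K\to I_*$ and the total premium converges to $W(I_*)-\omega_P^\infty$.
\item $G(\hat I_K)\to\max_{\cI}G$ if and only if some Pareto-optimal treaty is supported.
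\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

Theorem~\ref{thm:limit} separates two sources of Bowley inefficiency. The loss due to the reinsurer's strategic pricing disappears. What remains is the loss due to a family of quotes too narrow to induce the right treaty. Both the pool and the reinsurer weakly prefer the limit to the Bowley outcome, and the division of the gains involves no bargaining weight.

When the reinsurer chooses a pricing measure, as in \citet{CG85}, and the members have convex risk measures, the second loss is absent.

\begin{corollary}\label{cor:convex}
Let the losses be nonnegative and bounded, and let $\cI$ be a compact subset of $(L^\infty)^n$ with $0\le I_i\le X_i$. Suppose that all disutilities are monotone, that $\rho_1,\dots,\rho_n$ are convex, and that every bounded mutualization is allowed. Let amendments be unrestricted, and let $\cH$ consist of all quotes $I\mapsto\E_Q\sum_iI_i$, where $Q\ll\mathbb P$ is a finitely additive probability. Then a canonical equilibrium exists, and every Markov equilibrium satisfies
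\[
\max_{\cI}G-G(\hat I_K)\le\frac{\|X_1+\dots+X_n\|_\infty}{K}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

By the Arzel\`a--Ascoli theorem, one may take for $\cI$ all treaties $I_i=f_i(X_i)$ with $f_i(0)=0$ and $f_i$ nondecreasing and $1$-Lipschitz. Any closed subclass containing $0$ also qualifies, such as the proportional or the stop-loss treaties.

\subsection{Irrevocable cover}\label{sec:irrev}

Suppose now that cover can only be added, so that $\cA(I)=\{J\in\cI:J\ge I\}$. Theorem~\ref{thm:main} applies as it stands when the largest treaty is supported. This is the relevant case for a risk-neutral reinsurer, who can support full cession by quoting the net premium to a risk-averse pool. For a single quota share, the bound also holds at an interior optimum.

\begin{proposition}\label{prop:irrev}
Let the treaties be $p\,(X_1,\dots,X_n)$ with $p\in[0,1]$, let $\cA(p)=[p,1]$, and let the quotes be $H(p)=zp$ with $z$ in a bounded interval. Suppose that $W$ is strictly concave, that $C$ is convex, and that $p_*$ is Pareto optimal and supported. Then every Markov equilibrium satisfies \eqref{eq:main} with $I_*=p_*$.
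\end{proposition}
\begin{proof}
See Appendix~\ref{app:irrev}.
\end{proof}

Proposition~\ref{prop:exist} does not cover irrevocable amendments, and we make no existence claim for them.

\section{Mean-Variance Pools}\label{sec:MV}

\subsection{Closed-form equilibrium and the selected loadings}

We turn to the model of \citet{BNNN26}. The loss vector $\bm X$ has a mean $\bm\mu$ with positive entries and a positive definite covariance matrix $\bm\Sigma$. Disutilities are $\rho_i(Y)=\E Y+\frac{\gamma_i}{2}\Var Y$, with $\gamma_i>0$ for the members and $\gamma_R\ge0$ for the reinsurer. Treaties are proportional, $I_i=p_iX_i$, and are priced at $\sum_i(1+\eta_i)\mu_ip_i$. Mutualization is linear and actuarially fair. As in the leader and follower problems of that paper, $\bm p$ and $\bm\eta$ range over $\mathbb R^n$. Amendments are unrestricted.

Write $\bm D(\cdot)$ for a diagonal matrix, and set $\tau:=\sum_{i=1}^n\gamma_i^{-1}$, $\kappa:=(\bm\mu^\top\bm\Sigma^{-1}\bm\mu)^{-1}$ and
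\[
\bm M:=\frac{\bm\Sigma-\kappa\bm\mu\bm\mu^\top}{\tau}+\kappa\bm D(\gamma_i\mu_i^2),\qquad \overline{\bm M}:=\bm M+\gamma_R\bm\Sigma,\qquad \bm p_*:=\overline{\bm M}^{-1}\bm M\bm 1 .
\]
These objects are taken from \citet{BNNN26}. The matrix $\bm M$ is positive definite, and $\bm p_*$ is the Pareto-optimal cession. Choose an invertible matrix $\bm T$ with
\[
\bm T^\top\overline{\bm M}\bm T=\mathrm{Id},\qquad \bm T^\top\bm M\bm T=\bm D(m_1,\dots,m_n),
\]
so that $m_j\in(0,1]$, and put $\bm g:=\bm T^{-1}\bm p_*\ne\bm 0$. Finally, define
\[
\phi_K(m):=\prod_{k=0}^{K-1}\frac{m+2k}{m+2k+1},\qquad \psi(m):=\frac{\Gamma\big(\frac{m+1}{2}\big)^2}{\Gamma\big(\frac m2\big)^2}.
\]

\begin{theorem}\label{thm:MV}
The $K$-round game just described has a unique subgame-perfect equilibrium, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The final cession is $\hat{\bm p}_K=\bm p_*-\bm T\bm D(\phi_K(m_j))\bm g$, and
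\[
\omega_P^K=\frac12\sum_{j=1}^n\big[m_j-(m_j+2K)\phi_K(m_j)^2\big]g_j^2,\qquad G(\bm p_*)-G(\hat{\bm p}_K)=\frac12\sum_{j=1}^n\phi_K(m_j)^2g_j^2 .
\]
\item We have $K\,[G(\bm p_*)-G(\hat{\bm p}_K)]\to\frac12\sum_j\psi(m_j)g_j^2>0$, and
\[
0<1-\frac{G(\hat{\bm p}_K)}{G(\bm p_*)}\le\phi_K(1)^2<\frac1{\pi K},
\]
with equality in the middle when $\gamma_R=0$.
\item As $K\to\infty$, the net amount paid over all rounds for the cession of Member $i$ converges to $(1+\eta_i^\infty)\mu_ip_{*,i}$, where
\begin{equation}\label{eq:eta}
\bm\eta^\infty=\bm D(\bm\mu)^{-1}\Big(\gamma_R\bm\Sigma+\bm T^{-\top}\bm D(\psi(m_j))\bm T^{-1}\Big)\bm p_* .
\end{equation}
If $\gamma_R=0$, then $\bm p_*=2\hat{\bm p}_1=\bm 1$ and $\bm\eta^\infty$ is $2/\pi$ times the one-round Bowley loading.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:MV}.
\end{proof}

For $K=1$, part (i) returns the Bowley cession $(\gamma_R\bm\Sigma+2\bm M)^{-1}\bm M\bm 1$ of \citet{BNNN26}. At the other end, \eqref{eq:eta} fixes the loadings that their Pareto design leaves open. Its first term is the reinsurer's marginal cost of risk, and its second term is the markup that survives the negotiation. The limit contract is joint-Pareto optimal in their sense whenever each member's participation constraint holds at $\bm\eta^\infty$. As in the one-round game, these individual constraints have to be checked separately.

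\begin{remark}[Constraints and the single loading]
If $\bm p$ is confined to $[0,1]^n$ and $\bm\eta$ to a compact convex set, Theorem~\ref{thm:limit} applies in place of the closed form. By the manager's first-order condition, a cession $\bm p_*\in(0,1)^n$ is supported exactly when $\gamma_R\bm D(\bm\mu)^{-1}\bm\Sigma\bm p_*$ is an admissible loading vector. Under a single loading, the limit is then Pareto optimal if and only if $\gamma_R\bm\Sigma\bm p_*=\eta\bm\mu$ for an admissible $\eta$. In every case, total welfare converges to the level that a regulator would reach by choosing the best single loading.
\end{remark}

\subsection{The role of the plan manager}

The guarantee in Theorem~\ref{thm:MV}(ii) does not depend on $n$. This is because the pool answers each quote as a single buyer.

To see this, let all members have the same mean loss and the same risk aversion, and let $\gamma_R=0$. Without reinsurance, equal sharing is fair and optimal, so each member bears $\overline X:=\frac1n\sum_jX_j$. Now remove the manager from the negotiation. In each round, the reinsurer quotes one loading. The members then simultaneously amend the fractions of their own shares $\overline X$ that they cede, and each pays for her own amendment. Fractions and loadings are again real numbers.

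\begin{proposition}\label{prop:manager}
The game without a manager has a unique pure subgame-perfect equilibrium. The fraction $\ell_K$ of the maximal gain from reinsurance that is lost satisfies
\[
\frac{n}{4(n+K-1)}\ \le\ \ell_K=\frac14\prod_{j=n+1}^{n+K-1}\Big(1-\frac1{2j}\Big)^2\ \le\ \frac{n+1}{4(n+K)} .
\]
The reinsurer receives a fraction of the maximal gain between $\frac12$ and $\frac{n+1}{2n}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:manager}.
\end{proof}

An early purchase lowers the later quotes for everyone. The manager counts this benefit in full, whereas a member counts only her own part of it. The manager's advantage lies in speed. With unboundedly many rounds, the members of a large unmanaged pool would keep about one half of the gain, compared with $1-2/\pi$ under a manager.

\section{Numerical Illustration and Welfare Analysis}\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{thm:MV} for $\gamma_R=0$. All $m_j$ then equal one, so the first five rows hold for every $n$, $\bm\mu$, $\bm\Sigma$ and $\gamma_1,\dots,\gamma_n$. The last row evaluates Proposition~\ref{prop:manager}.

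\begin{table}[ht]
\centering\small
\begin{tabular}{|l|cccccc|}
\hline
Number of rounds $K$ & 1 & 2 & 3 & 5 & 10 & $\infty$\\ \hline
Ceded proportion & 0.500 & 0.625 & 0.688 & 0.754 & 0.824 & 1\\
Average loading paid / Bowley loading & 1.000 & 0.900 & 0.852 & 0.803 & 0.754 & 0.637\\
Gain of the pool & 0.250 & 0.297 & 0.316 & 0.334 & 0.348 & 0.363\\
Gain of the reinsurer & 0.500 & 0.563 & 0.586 & 0.606 & 0.621 & 0.637\\
Welfare loss & 0.250 & 0.141 & 0.098 & 0.061 & 0.031 & 0\\ \hline
Welfare loss without a manager, $n=100$ & 0.250 & 0.248 & 0.245 & 0.240 & 0.229 & 0\\ \hline
\end{tabular}
\caption{Outcomes with a risk-neutral reinsurer. Gains and losses are fractions of $G(\bm p_*)$.}
\label{tab}
\end{table}

Three rounds realize more than $90\%$ of the attainable gain. By Theorem~\ref{thm:MV}(ii), this remains true for every $\gamma_R\ge0$. Cover rises and becomes cheaper on average, yet the reinsurer earns more. A pool of $100$ members without a manager needs more than $150$ rounds to reach the same efficiency.

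\section{Conclusion}\label{sec:concl}

With cash-additive preferences and a convex family of quotes with a bounded premium range, the strategic loss of Bowley reinsurance is due to the reinsurer quoting only once. If she can re-quote and the manager can amend the treaty freely, this loss is at most of order $1/K$ in every Markov equilibrium. In the mean-variance pool, the process leads from the Bowley contract to one explicit Pareto-optimal contract, and collective purchasing makes its efficiency guarantee independent of the size of the pool.

Our proof relies on cash additivity, Markov strategies and complete information. We leave open whether the conclusion extends to expected utility with wealth effects, to history-dependent equilibria, and to irrevocable cover of several risks with an interior optimum.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{1pt}
\bibitem[Anand et al.(2008)]{AAB08} Anand, K., Anupindi, R., and Bassok, Y. (2008). Strategic inventories in vertical contracts. \emph{Management Science}, 54(10):1792--1804.
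\bibitem[Asimit and Boonen(2018)]{AB18} Asimit, V. and Boonen, T.~J. (2018). Insurance with multiple insurers: A game-theoretic approach. \emph{European Journal of Operational Research}, 267(2):778--790.
\bibitem[Bagnoli et al.(1989)]{BSS89} Bagnoli, M., Salant, S.~W., and Swierzbinski, J.~E. (1989). Durable-goods monopoly with discrete demand. \emph{Journal of Political Economy}, 97(6):1459--1478.
\bibitem[Berbeglia et al.(2014)]{BSV14} Berbeglia, G., Sloan, P., and Vetta, A. (2014). The effect of a finite time horizon in the durable good monopoly problem with atomic consumers. arXiv:1409.7979.
\bibitem[Blier-Wong and Lauzier(2026)]{BL26} Blier-Wong, C. and Lauzier, J.-G. (2026). Designing entry-monotone risk-sharing pools. arXiv:2606.00972.
\bibitem[Boonen and Ghossoub(2023)]{BG23} Boonen, T.~J. and Ghossoub, M. (2023). Bowley vs.\ Pareto optima in reinsurance contracting. \emph{European Journal of Operational Research}, 307(1):382--391.
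\bibitem[Boonen et al.(2026)]{BNNN26} Boonen, T.~J., Ng, K.~T.~H., Ng, T.~W., and Nguyen, T. (2026). Pareto and Bowley reinsurance games in peer-to-peer insurance. arXiv:2602.14223.
\bibitem[Chan and Gerber(1985)]{CG85} Chan, F.-Y. and Gerber, H.~U. (1985). The reinsurer's monopoly and the Bowley solution. \emph{ASTIN Bulletin}, 15(2):141--148.
\bibitem[Cheung et al.(2019)]{CYZ19} Cheung, K.~C., Yam, S.~C.~P., and Zhang, Y. (2019). Risk-adjusted Bowley reinsurance under distorted probabilities. \emph{Insurance: Mathematics and Economics}, 86:64--72.
\bibitem[Denuit and Robert(2021)]{DR21} Denuit, M. and Robert, C.~Y. (2021). Stop-loss protection for a large P2P insurance pool. \emph{Insurance: Mathematics and Economics}, 100:210--233.
\bibitem[Erhun et al.(2008)]{EKT08} Erhun, F., Keskinocak, P., and Tayur, S. (2008). Dynamic procurement, quantity discounts, and supply chain efficiency. \emph{Production and Operations Management}, 17(5):543--550.
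\bibitem[Feng et al.(2023)]{FLT23} Feng, R., Liu, C., and Taylor, S. (2023). Peer-to-peer risk sharing with an application to flood risk pooling. \emph{Annals of Operations Research}, 321:813--842.
\bibitem[Ghosal and Morelli(2004)]{GM04} Ghosal, S. and Morelli, M. (2004). Retrading in market games. \emph{Journal of Economic Theory}, 115(1):151--181.
\bibitem[Hu and Kong(2026)]{HK26} Hu, R. and Kong, B. (2026). Optimal reinsurance premium differentiation with endogenous classification among competing insurers. arXiv:2612.04902.
\bibitem[Jiang et al.(2025)]{JLY25} Jiang, W., Liang, X., and Young, V.~R. (2025). Bowley solution of a variance game in insurance. \emph{Scandinavian Actuarial Journal}.
\bibitem[Mart\'{\i}nez-de-Alb\'eniz and Simchi-Levi(2013)]{MS13} Mart\'{\i}nez-de-Alb\'eniz, V. and Simchi-Levi, D. (2013). Supplier-buyer negotiation games: Equilibrium conditions and supply chain efficiency. \emph{Production and Operations Management}, 22(2):397--409.
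\bibitem[Meng(2026)]{Meng26} Meng, Z. (2026). Pareto efficiency and bargaining in insurance pools. arXiv:2606.30779.
\bibitem[Yildiz(2003)]{Yildiz03} Yildiz, M. (2003). Walrasian bargaining. \emph{Games and Economic Behavior}, 45(2):465--487.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

We construct the equilibrium by induction, maintaining that $P_k$ is bounded and upper semicontinuous and that $R_k$ is continuous. This holds for $k=0$.

Given $P_k$ and $R_k$, the maximum $V_k(H):=\max_{J\in\cI}\{P_k(J)-H(J)\}$ is attained and is $1$-Lipschitz in $H$. The evaluation $(H,J)\mapsto H(J)$ is continuous. Hence the set of quotes paired with best replies,
\[
\mathcal E_k:=\{(H,J)\in\cH\times\cI:\ P_k(J)-H(J)\ge V_k(H)\},
\]
is compact and has a nonempty section at each $H$. In particular, for each $H$ there is a best reply that maximizes $R_k+H$. Canonical tie-breaking forces
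\begin{align}
R_{k+1}(I)&=\max_{(H,J)\in\mathcal E_k}\{R_k(J)+H(J)-H(I)\},\label{eq:Rrec}\\
P_{k+1}(I)&=\max\{V_k(H)+H(I):\ (H,J)\text{ attains the maximum in \eqref{eq:Rrec}}\}.\notag
\end{align}
By Berge's maximum theorem, $R_{k+1}$ is continuous, and the set of maximizers in \eqref{eq:Rrec} is nonempty, compact and upper hemicontinuous in $I$. The second maximum is therefore attained, and $P_{k+1}$ is bounded and upper semicontinuous. Selecting maximizers yields a canonical equilibrium. The functions $P_k$ and $R_k$ are unique and do not depend on $K$.

In any Markov equilibrium, the manager can keep the current treaty at no charge. Thus
\begin{equation}\label{eq:Pmono}
P_{k+1}\ge P_k\quad\text{for all }k\ge0,\qquad\text{and so}\quad \omega_P^K\ge W(0)=0 .
\end{equation}
Inequality \eqref{eq:Pmono} uses only $I\in\cA(I)$, and it does not use Assumption~\ref{ass:compact}.

For the reinsurer, fix $k\ge1$ and $I\in\cI$, and let $(H,J')\in\mathcal E_{k-1}$ attain $R_k(I)$. The same pair is available from every treaty $J$, so $R_k(J)\ge R_k(I)+H(I)-H(J)$. Choose $J$ with $(H,J)\in\mathcal E_k$. Then \eqref{eq:Rrec} gives $R_{k+1}(I)\ge R_k(J)+H(J)-H(I)\ge R_k(I)$. \qed

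\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a Markov equilibrium and a number $r\ge1$. We show that
\begin{equation}\label{eq:r}
G(I_*)-G(\hat I_K)\le\Big(1-\frac1r\Big)B+\frac{\Delta}{r+r^2+\dots+r^K}.
\end{equation}

\emph{Step 1: a path of quotes.} Let $H_K:=h_{K-1}(0)$ be the equilibrium opening quote. For $k=0,\dots,K$, put
\[
t_k:=\frac{\sum_{j=0}^{k-1}r^j}{\sum_{j=0}^{K-1}r^j},\qquad H_k:=(1-t_k)H_*+t_kH_K .
\]
All $H_k$ belong to $\cH$ by convexity, $H_0=H_*$, and
\begin{equation}\label{eq:geo}
H_{k+1}-H_k=r\,(H_k-H_{k-1}),\qquad 1\le k\le K-1 .
\end{equation}
Suppose that the reinsurer quotes $H_{K-1},H_{K-2},\dots,H_0$, in this order. The manager's equilibrium strategy then produces the treaties
\[
J_K:=0,\qquad J_k:=\beta_k(J_{k+1},H_k),\quad k=K-1,\dots,0 .
\]
We use the hypothesis that $I_*$ can always be reached only through $I_*\in\cA(J_1)$.

\emph{Step 2: the reinsurer's payoff along the path.} By Definition~\ref{def:eq}(ii) and (iii),
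\[
R_{k+1}(J_{k+1})\ge R_k(J_k)+H_k(J_k)-H_k(J_{k+1}),\qquad 0\le k\le K-1.
\]
Summing over $k$ and using $H_{K-1}(J_K)=0$, we get
\[
\omega_R^K\ge H_*(J_0)-C(J_0)+\sum_{k=1}^{K-1}(H_k-H_{k-1})(J_k).
\]
The treaty $I_*$ lies in $\cA(J_1)$ and is a best reply to $H_*$ in the last round. By Definition~\ref{def:eq}(iv), $H_*(J_0)-C(J_0)\ge H_*(I_*)-C(I_*)=G(I_*)-B$. With \eqref{eq:geo}, this yields
\begin{equation}\label{eq:dev}
\omega_R^K\ge G(I_*)-B+\frac1r\sum_{k=1}^{K-1}(H_{k+1}-H_k)(J_k).
\end{equation}

\emph{Step 3: the manager's revealed preference.} Put $y_k:=P_k(J_k)-H_k(J_k)$, so that $y_K=\omega_P^K$. We claim that
\begin{equation}\label{eq:rp}
y_k\ge P_{k-1}(J)-H_k(J)\qquad\text{for all }1\le k\le K\text{ and }J\in\cA(J_k).
\end{equation}
For $k=K$, the quote $H_K$ is the opening quote, so $y_K$ is the maximum of $P_{K-1}-H_K$ over $\cA(0)$. For $k<K$, the treaty $J_k$ maximizes $P_k-H_k$ over $\cA(J_{k+1})$, and this set contains $\cA(J_k)$ by \eqref{eq:trans}. Hence $y_k\ge P_k(J)-H_k(J)$, and \eqref{eq:Pmono} completes the proof of the claim.

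Apply \eqref{eq:rp} at index $k+1$ with $J=J_k$, and at index $1$ with $J=I_*$. We obtain
\[
(H_{k+1}-H_k)(J_k)\ge y_k-y_{k+1}\quad(1\le k\le K-1),\qquad y_1\ge W(I_*)-H_1(I_*)\ge B-t_1\Delta .
\]

\emph{Step 4: conclusion.} The lower bounds on the terms of the sum in \eqref{eq:dev} telescope, so
\[
\omega_R^K\ge G(I_*)-B+\frac{y_1-y_K}{r}\ge G(I_*)-\Big(1-\frac1r\Big)B-\frac{t_1\Delta}{r}-\frac{\omega_P^K}{r}.
\]
This includes $K=1$, where the sum is empty and $y_1=y_K$. Since $\omega_P^K\ge0$ and $r\ge1$, we have $G(\hat I_K)\ge\omega_R^K+\omega_P^K/r$. Also, $t_1/r=1/(r+\dots+r^K)$. This proves \eqref{eq:r}.

Taking $r=1$ gives the bound $\Delta/K$, which settles the case $\Delta=0$. If $B=0$, let $r\to\infty$. If $B,\Delta>0$, take $r=(1+\Delta/B)^{1/K}$. The right-hand side of \eqref{eq:r} then equals
\[
\Big(1-\frac1r\Big)\Big(B+\frac{\Delta}{r^K-1}\Big)=2B\Big(1-\frac1r\Big),
\]
which is the second term in \eqref{eq:main}. \qed

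\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Put $N:=2K$, $\lambda:=\theta^{1/N}$, $a:=\frac45(1-1/\lambda)$ and $q_j:=\sum_{l=1}^j\lambda^{l-1}$ for $0\le j\le N$. Take one member with a bounded, nonnegative, nonconstant loss $X$ of mean $q_N$. The treaties are $I^{(j)}:=(q_j/q_N)X$, and we identify $I^{(j)}$ with $j$. The quotes are $H(j)=(1+\eta)q_j$ with $0\le\eta\le\bar\eta:=\theta N/q_N$. Since $q_N\le N\theta$, we have $\bar\eta\ge1$.

Let $\rho_1(Y)=\E Y+f_1(\sd Y)$ and $\rho_R(Y)=\E Y+f_R(\sd Y)$, where $f_1$ and $f_R$ are increasing functions with $f_1(\sd(X-I^{(j)}))=N-j$ and $f_R(\sd I^{(j)})=(1-a)j$. Then
\[
W(j)=q_j+j,\qquad C(j)=q_j+(1-a)j,\qquad G(j)=aj .
\]
The treaty $N$ is Pareto optimal and is supported by $\eta=0$, with $B=N$ and $\Delta=\bar\eta q_N=\theta B$.

We show by induction that, in the canonical equilibrium,
\begin{equation}\label{eq:pac}
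P_k(j)=W(j),\qquad P_k(j)+R_k(j)=a\min\{j+k,N\}.
\end{equation}
This is clear for $k=0$. Assume it for $k$. At loading $\eta$, the manager maximizes $i-\eta q_i$, whose increments $1-\eta\lambda^{i-1}$ are nonincreasing in $i$. Thus $i\ge1$ is a best reply at $\eta=\lambda^{1-i}$, and at no higher loading.

Suppose that the current treaty is $j$ and that the reply is $i$. The pool obtains $W(j)+d$, where $d:=i-j-\eta(q_i-q_j)\ge0$. The reinsurer obtains $a\min\{i+k,N\}-W(j)-d$. If $i\ge j+2$, then
\[
d\ge\sum_{l=j+1}^{i}(1-\lambda^{l-i})\ge(i-j-1)(1-1/\lambda)>(i-j-1)a .
\]
For every $i$, her payoff is therefore at most $a\min\{j+k+1,N\}-W(j)$, and equality requires $d=0$. She attains this value with $i=\min\{j+1,N\}$ and $\eta=\lambda^{1-i}$. This proves \eqref{eq:pac} for $k+1$.

It follows that $G(I_*)-G(\hat I_K)=aK=\frac25B(1-1/\lambda)$. Since $1+\theta\le\theta^2$, we have $(1+\theta)^{1/K}\le\lambda^4$. Hence $\varepsilon_K\le2B(1-\lambda^{-4})\le8B(1-1/\lambda)$, and the result follows. \qed

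\section{Proofs of Theorem~\ref{thm:limit} and Corollary~\ref{cor:convex}}\label{app:limit}

\emph{Theorem~\ref{thm:limit}.} The set of supported treaties is the projection of $\mathcal E_0$ onto $\cI$. It is therefore compact, and $I_*$ exists. Compactness of $\cH$ gives $\Delta<\infty$. The final treaty is supported by the last quote. With Theorem~\ref{thm:main}, we get
\[
G(I_*)-\varepsilon_K\le\omega_P^K+\omega_R^K=G(\hat I_K)\le G(I_*).
\]
Both gains are nondecreasing by Proposition~\ref{prop:exist}, so they converge, and their limits add up to $G(I_*)$. Their distances to the limits are nonnegative and sum to at most $\varepsilon_K$. This proves (i), and (iii) follows at once. Every limit point of $(\hat I_K)$ is supported and has total gain $G(I_*)$. The total premium equals $W(\hat I_K)-\omega_P^K$. These two facts give (ii). \qed

\medskip\noindent
\emph{Corollary~\ref{cor:convex}.} For $Y\in L^\infty$, let $\rho(Y):=\inf\{\sum_i\rho_i(Y_i):\sum_iY_i=Y\}$, so that $U(I)=\rho(\sum_i(X_i-I_i))$. The functional $\rho$ is convex, monotone and cash additive. It is finite at one point because $U$ is finite. Hence it is finite everywhere and $1$-Lipschitz. The functional $\rho_R$ is also $1$-Lipschitz, so $W$ and $C$ are continuous.

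The finitely additive probabilities $Q\ll\mathbb P$ form a convex, weak$^*$ compact subset of the unit ball of $(L^\infty)^*$. On this ball, weak$^*$ convergence implies uniform convergence on compact sets. Thus $\cH$ is convex and compact, and Proposition~\ref{prop:exist} gives existence.

Let $I_*$ maximize $G$, and let $Q$ be a subgradient of $\rho$ at $\sum_i(X_i-I_{*,i})$. Monotonicity and cash additivity of $\rho$ make $Q$ positive and normalized. For $H_*(I):=\E_Q\sum_iI_i$, the subgradient inequality reads $U(J)\ge U(I_*)+H_*(I_*)-H_*(J)$ for all $J$. In other words, $H_*$ supports $I_*$. Every admissible premium of $I_*$ lies in $[0,\|\sum_iX_i\|_\infty]$, so Theorem~\ref{thm:main} gives the bound. \qed

\section{Proof of Proposition~\ref{prop:irrev}}\label{app:irrev}

Let $z_*$ support $p_*$. On $[p_*,1]$, the function $W(p)-z_*p$ is strictly decreasing and $G$ is nonincreasing.

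We first show that $P_k=W$ and $R_k=-C$ on $[p_*,1]$ for all $k$. Assume this for $k$, and let $p\ge p_*$. At the price $z_*$, the manager stays at $p$, so $R_{k+1}(p)\ge-C(p)$. By \eqref{eq:Pmono}, $P_{k+1}(p)\ge W(p)$. The sum $P_{k+1}(p)+R_{k+1}(p)$ is the value of $G$ at a point of $[p,1]$, so it is at most $G(p)$. Both inequalities are therefore equalities.

Consequently, at any price $z\ge z_*$ and in any round, the manager strictly prefers $p_*$ to every larger cession. Starting from $0$, a sequence of such prices never takes the treaty above $p_*$.

Let $z_K$ be the equilibrium opening price. If $z_K\ge z_*$, all prices on the path in Appendix~\ref{app:main} are at least $z_*$. Then $J_1\le p_*$, that is, $p_*\in\cA(J_1)$, and that proof applies.

If $z_K<z_*$, then $\omega_P^K\ge W(p_*)-z_Kp_*\ge B$. By quoting $z_*$ in every round, the reinsurer ends at $p_*$ and collects $z_*p_*$. Hence $\omega_R^K\ge z_*p_*-C(p_*)=G(p_*)-B$, and no welfare is lost. \qed

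\section{Proof of Theorem~\ref{thm:MV}}\label{app:MV}

\emph{Step 1: the pool's disutility.} For completeness, we rederive the matrix $\bm M$. Let $\bm w:=\bm 1-\bm p$ and $Y_i=\bm a_i^\top\bm X$. The constraints are $\sum_i\bm a_i=\bm w$ and $\bm a_i^\top\bm\mu=w_i\mu_i$. Write $\bm a_i=\kappa w_i\mu_i\bm\Sigma^{-1}\bm\mu+\bm c_i$. The constraints become $\bm c_i^\top\bm\mu=0$ and
\[
\sum_i\bm c_i=\bm c:=\bm w-\kappa(\bm\mu^\top\bm w)\bm\Sigma^{-1}\bm\mu,
\]
and $\Var Y_i=\kappa w_i^2\mu_i^2+\bm c_i^\top\bm\Sigma\bm c_i$. The sum $\sum_i\gamma_i\bm c_i^\top\bm\Sigma\bm c_i$ is minimized by $\bm c_i=\bm c/(\gamma_i\tau)$, which is feasible because $\bm c^\top\bm\mu=0$. As $\bm c^\top\bm\Sigma\bm c=\bm w^\top\bm\Sigma\bm w-\kappa(\bm\mu^\top\bm w)^2\ge0$, the matrix $\bm M$ is positive definite and
\[
U(\bm p)=\bm\mu^\top\bm w+\tfrac12\bm w^\top\bm M\bm w .
\]

\emph{Step 2: coordinates.} The function $G(\bm p)=\bm 1^\top\bm M\bm p-\frac12\bm p^\top\overline{\bm M}\bm p$ is maximized at $\bm p_*$. Write a quote as $H(\bm p)=\bm z^\top\bm p$ with $\bm z=\bm D(\bm\mu)(\bm 1+\bm\eta)$, and put $\bm z_*:=\nabla W(\bm p_*)=\bm\mu+\gamma_R\bm\Sigma\bm p_*$. Introduce $\bm x$ and $\bm\zeta$ by
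\[
\bm p=\bm p_*-\bm T\bm x,\qquad \bm z=\bm z_*+\bm T^{-\top}\bm\zeta .
\]
The game starts at $\bm x=\bm g$. Since $W(\bm 0)=G(\bm 0)=0$, we have $B=\frac12\sum_jm_jg_j^2$ and $G(\bm p_*)=\frac12\sum_jg_j^2$.

\emph{Step 3: backward induction.} Let $\alpha_k(m):=(m+2k)\phi_k(m)^2$. We claim that
\begin{equation}\label{eq:quad}
P_k(\bm p)=\bm z_*^\top\bm p+B-\frac12\sum_j\alpha_k(m_j)x_j^2,\qquad (P_k+R_k)(\bm p)=G(\bm p_*)-\frac12\sum_j\phi_k(m_j)^2x_j^2 .
\end{equation}
For $k=0$, these are the expansions of $W$ and $G$ around $\bm p_*$. Assume \eqref{eq:quad} for $k$. By moving from $\bm x$ to $\bm x'$ at the quote $\bm\zeta$, the pool obtains
\[
\bm z_*^\top\bm p+B-\frac12\sum_j\alpha_k(m_j)(x_j')^2-\bm\zeta^\top(\bm x-\bm x').
\]
The unique best reply is given by $\zeta_j=\alpha_k(m_j)x_j'$, so the reinsurer in effect chooses $\bm x'$. The pool's payoff becomes
\[
\bm z_*^\top\bm p+B-\frac12\sum_j\alpha_k(m_j)\big[x_j^2-(x_j-x_j')^2\big].
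\]
The reinsurer receives the total gain less this amount. She therefore minimizes
\[
\sum_j\big[\phi_k(m_j)^2(x_j')^2+\alpha_k(m_j)(x_j-x_j')^2\big],
\]
whose unique minimizer is
\begin{equation}\label{eq:step}
x_j'=\frac{m_j+2k}{m_j+2k+1}\,x_j .
\end{equation}
Since $\alpha_k(m)\,[1-(m+2k+1)^{-2}]=\alpha_{k+1}(m)$, we obtain \eqref{eq:quad} for $k+1$. Every optimizer in this induction is unique, so the subgame-perfect equilibrium is unique. Part (i) follows from \eqref{eq:quad} at $\bm x=\bm g$ and from \eqref{eq:step}.

\emph{Step 4: the rate.} We have
\[
\phi_K(m)=\frac{\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}\cdot\frac{\Gamma(K+\frac m2)}{\Gamma(K+\frac{m+1}2)},
\]
so Stirling's formula gives $K\phi_K(m)^2\to\psi(m)$ and $\alpha_K(m)\to2\psi(m)$. The function $\phi_K$ is positive and increasing in $m$, and all $m_j$ equal $1$ when $\gamma_R=0$. The sequence $K\phi_K(1)^2$ has successive ratios $(2K+1)^2/(4K(K+1))>1$, so it stays below its limit $\psi(1)=1/\pi$. This proves (ii).

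\emph{Step 5: the loadings.} With $k$ rounds remaining, the equilibrium state is $x_j^{(k)}=g_j\phi_K(m_j)/\phi_k(m_j)$. The round that leads from $\bm x^{(k+1)}$ to $\bm x^{(k)}$ has $\zeta_j^{(k)}=\alpha_k(m_j)x_j^{(k)}$ and $x_l^{(k+1)}-x_l^{(k)}=x_l^{(k)}/(m_l+2k)$. The net amount paid for the cession of Member $i$ is
\[
z_{*,i}\,\hat p_{K,i}+\sum_{j,l}(\bm T^{-\top})_{ij}T_{il}\,s_{jl}^K,\qquad s_{jl}^K:=\sum_{k=0}^{K-1}\zeta_j^{(k)}\big(x_l^{(k+1)}-x_l^{(k)}\big).
\]
Substitution gives
\[
s_{jl}^K=g_jg_l\cdot K\phi_K(m_j)\phi_K(m_l)\cdot\frac1K\sum_{k=0}^{K-1}\frac{\alpha_k(m_j)}{(m_l+2k)\phi_k(m_j)\phi_k(m_l)} .
\]
By Step 4, the middle factor tends to $\sqrt{\psi(m_j)\psi(m_l)}$. The summands, and hence their averages, tend to $\sqrt{\psi(m_j)/\psi(m_l)}$. Thus $s_{jl}^K\to\psi(m_j)g_jg_l$. Since $\bm T\bm g=\bm p_*$, the payment converges to $(\bm z_*+\bm T^{-\top}\bm D(\psi(m_j))\bm g)_i\,p_{*,i}$, which is \eqref{eq:eta}.

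If $\gamma_R=0$, then $\bm p_*=\bm 1$ and $\bm T^{-\top}\bm T^{-1}=\bm M$, so $\bm D(\bm\mu)\bm\eta^\infty=\bm M\bm 1/\pi$. For $K=1$, we have $\bm x^{(0)}=\bm\zeta^{(0)}=\bm g/2$. This gives $\hat{\bm p}_1=\bm 1/2$ and $\bm D(\bm\mu)\bm\eta=\bm M\bm 1/2$, which completes (iii). \qed

\section{Proof of Proposition~\ref{prop:manager}}\label{app:manager}

Let $\gamma$ be the common risk aversion, and measure money in units of $\gamma\Var\overline X$. Let $x_i$ be the fraction of her share that Member $i$ retains, and let $y:=\frac1n\sum_ix_i$. Initially, all $x_i=1$. Expected losses and net premiums offset each other, so we omit them. Member $i$ then has the terminal cost $x_i^2/2$. She pays $z(x_i-x_i')$ for an amendment, where $z$ is the loading times $\E\overline X$. The maximal total gain is $n/2$.

We claim that, with $k\ge1$ rounds remaining, the cost of Member $i$ and the profit of the reinsurer are
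\begin{equation}\label{eq:dec}
a_kx_iy-\tfrac12(a_k-\ell_k)y^2\qquad\text{and}\qquad \tfrac n2a_ky^2,
\end{equation}
for some $a_k,\ell_k>0$. The welfare loss, which is total cost less profit, is then $\frac n2\ell_ky^2$.

In the last round, every member chooses $x_i'=z$. The reinsurer maximizes $nz(y-z)$ and sets $z=y/2$. This gives \eqref{eq:dec} with $a_1=\frac12$ and $\ell_1=\frac14$.

Assume \eqref{eq:dec} for $k$, and put $e_k:=\ell_k/n$. At the quote $z$, Member $i$ minimizes $a_kx_i'y'-\frac12(a_k-\ell_k)y'^2-zx_i'$ over $x_i'$. The second derivative is $2a_k/n-(a_k-\ell_k)/n^2>0$. The Nash equilibria of this stage are therefore the solutions of
\[
a_ky'+\frac{a_kx_i'-(a_k-\ell_k)y'}{n}=z,\qquad i=1,\dots,n .
\]
The only solution is $x_i'=y'=z/(a_k+e_k)$. The reinsurer thus maximizes the strictly concave function $n[(a_k+e_k)y'(y-y')+\frac12a_ky'^2]$ of $y'$. She chooses
\[
y'=\frac{a_k+e_k}{a_k+2e_k}\,y,\qquad z=a_{k+1}y,\qquad\text{where }a_{k+1}:=\frac{(a_k+e_k)^2}{a_k+2e_k}.
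\]
Her profit is $\frac n2a_{k+1}y^2$, and the welfare loss is $\frac n2\ell_{k+1}y^2$ with
\[
\ell_{k+1}:=\ell_k\Big(\frac{a_k+e_k}{a_k+2e_k}\Big)^2 .
\]
The cost of Member $i$ is $zx_i$ plus a multiple of $y^2$ that is common to all members. The profit and the loss determine this multiple, which proves \eqref{eq:dec} for $k+1$. Every stage has a unique solution, so the equilibrium is unique.

The recursion gives $a_{k+1}/e_{k+1}=a_k/e_k+2$, and $a_1/e_1=2n$. Hence
\[
\frac{a_k}{e_k}=2(n+k-1),\qquad \ell_{k+1}=\ell_k\Big(1-\frac1{2(n+k)}\Big)^2,
\]
which is the product formula. The bounds on $\ell_K$ follow from $\frac{j-1}{j}\le(1-\frac1{2j})^2\le\frac{j}{j+1}$. The reinsurer's fraction of the maximal gain is $a_K=2(n+K-1)\ell_K/n$, which therefore lies between $\frac12$ and $\frac{n+1}{2n}$. \qed

\end{document}
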